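# On the Chvátal Rank of Binary Knapsack Problems with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chvátal's procedure reaches the integer hull of a polytope in finitely many iterations. The number of iterations is investigated for the linear relaxation of binary programs with a fixed number $m$ of constraints, whose coefficients are integers of absolute value at most $\Delta$. The worst case, over all dimensions and right-hand sides, is shown to be $\Delta^m$ up to a factor polylogarithmic in $\Delta$. In particular every binary knapsack problem with integer weights at most $\Delta$ has Chvátal rank $O(\Delta\log^8\Delta)$, and some have rank $\Omega(\Delta)$.

## 1 Introduction

Let $P$ be a rational polytope and let $P_I$ be the convex hull of its integer points. If $w$ is an integer vector and $wx\ge\beta$ holds on $P$, then the cut $wx\ge\lceil\beta\rceil$ holds on $P_I$. One Chvátal iteration adds all these cuts, and $P^{(t)}$ denotes the result of $t$ iterations. The least $t$ with $P^{(t)}=P_I$ is the *Chvátal rank* of $P$. It is finite [6], each $P^{(t)}$ is a rational polytope, and every face $F$ of $P$ satisfies

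$$F^{(t)}=F\cap P^{(t)},\tag{1}$$

see [18].

[16] asked how large the rank of a binary knapsack problem can be. For the constraint $x_1+\dots+x_{n-1}+px_n\le b$ with $p\ge4$ they proved the upper bound $\lfloor p/2\rfloor$, which does not depend on the number of variables. Their proof uses an explicit list of the facets. No such list is available for general weights.

The known general bounds depend on the dimension $n$. The bounds of [9] and [11] are functions of $n$ and of the coefficients. For polytopes in the unit cube the bound $O(n^2\log n)$ of [12] was recently improved to $O(n^2)$ in [10], which is the best possible order by [17].

In this paper the dependence on the coefficients is determined up to logarithmic factors. Let $R_m(\Delta)$ be the supremum of the ranks of the polytopes

$$P=\{x\in[0,1]^n: Ax\le b\},\qquad A\in\mathbb Z^{m\times n},\quad |A_{ki}|\le\Delta,\quad b\in\mathbb Z^m,\tag{2}$$

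over all $n$, $A$ and $b$. We prove that for every fixed $m\ge1$ and all integers $\Delta\ge2$

$$\tfrac14\left\lfloor\Delta^m/2\right\rfloor\ \le\ R_m(\Delta)\ =\ O\!\left(\Delta^m\log^{3m+5}\Delta\right).\tag{3}$$

Thus the bound of [16] extends, with a polylogarithmic loss, to all knapsack problems with weights at most $p$. To our knowledge no bound polynomial in $\Delta$ and independent of $n$ was known even for $m=1$. The exact power of the logarithm remains open.

Several earlier ideas are used. Deriving a facet along a chain of rounded multiples of it, and lifting inequalities from faces of the cube, come from [12]. Choosing each multiplier in a window by Diophantine approximation comes from [10]. The lower bound follows a line segment through the iterations, as in [17]. The Steinitz lemma is applied as in [13]. Lemma 4.1 is related to the proximity bounds of [4] and [1], which were developed for knapsack algorithms; see [5] for algorithms with several constraints. Here the bound must hold simultaneously for all distortions of an objective function. Lemma 3.2 is a variant of known results on dense subset sums [2], [3], [7], and it is proved in the form that we need.

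The following notations are used. The norm is the maximum norm, $D=\Delta^m$, and $\ell=\log_2\Delta$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $m$. The sum of the components of $x$ in an index set $J$ is $x(J)$. Zero columns of $A$ do not increase the rank, so it is assumed that there are none.

Section 2 gives the lower bound. Section 3 contains the results on subset sums, and section 4 applies them to optimal solutions. The upper bound is proved in section 5.

## 2 Examples of High Rank

Let $q=\lfloor D/2\rfloor$. The variables form groups $V_0,\dots,V_{m-1},U$ with $|V_k|=\Delta^k$ and $|U|=2q$. The $m$ constraints are

$$x(V_k)\le\Delta\,x(V_{k-1})\quad(1\le k<m),\qquad x(U)+\Delta\,x(V_{m-1})\ge q.\tag{4}$$

For $m=1$, complementing the variables gives a problem of the type studied in [16].

**Theorem 2.1** *The polytope $P$ defined by (4) in the unit cube has Chvátal rank at least $q/4$.*

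**Proof.** Let $x^\varepsilon$ be $1/2$ on all groups $V_k$ and $1/4-\varepsilon$ on $U$. Then $x^{1/4}\in P$. Every integer point satisfies $x(U)+q\,x(V_0)\ge q$, so $x^\varepsilon\notin P_I$ for $\varepsilon>0$. It is enough to show that if $1/q<\varepsilon\le1/4$ and $x^\varepsilon\in P^{(t)}$, then $x^{\varepsilon'}\in P^{(t+1)}$ for $\varepsilon'=\varepsilon-1/q$.

Suppose that $x^{\varepsilon'}$ violates a cut $wx\ge\beta$, where $wx>\beta-1$ on $P^{(t)}$. Let $W=w(U)$, and let $\omega$ be the $q$-th smallest coefficient on $U$. Consider two feasible integer points. The first is 1 exactly on the groups $V_k$. The second is 1 exactly on $q$ elements of $U$ with the smallest coefficients. Averaging the cut over them gives

$$\beta\le wx^0-\tfrac14\sum_{i\in U}|w_i-\omega|.$$

As $wx^0-\varepsilon'W<\beta$, it follows that $\sum_U|w_i-\omega|<4\varepsilon'W$. Hence $W>0$ and $\sum_U|w_i-\omega|<W$. This forces $\omega\ge1$, and then $W>2q-W$, i.e. $W>q$. But now $wx^\varepsilon=wx^{\varepsilon'}-W/q<\beta-1$, a contradiction. Q.E.D.

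## 3 Subset Sums of Dense Sets

An *item* $i$ carries a nonzero vector $g_i\in\mathbb Z^m$ of norm at most $\Delta$. Items with the same vector form a *class*, which is identified with that vector. The supply of items may be infinite, but all sums are finite. The sum of the vectors of a set $Y$ is $\Sigma Y$. A *fractional set* $\zeta$ gives the items weights in $[0,1]$, and $\Sigma\zeta$ is the weighted sum.

A target $r\in\mathbb Z^m$ with $\|r\|\le(m+1)\Delta$ is fixed. A set $Y$ with $\Sigma Y=r$ is a *solution*. An *item lattice* is a subgroup $\Lambda$ of $\mathbb Z^m$ generated by vectors of norm at most $\Delta$. The number of its cosets meeting $[-\Delta,\Delta]^m$ is $d(\Lambda)$.

### 3.1 Standard facts

**(F1)** Vectors of norm at most $\Delta$ with sum 0 can be ordered so that all partial sums have norm at most $m\Delta$ [14]. If the sum has norm at most $k\Delta$, with $k$ a positive integer, then the bound $(k+m)\Delta$ can be achieved: append $k$ equal vectors cancelling the sum, order, and delete them. Hence such a family of integer vectors has $O((k\Delta)^m)$ members if no nonempty subfamily has sum 0.

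**(F2)** Given costs $c\ge0$ and a fractional set $\zeta$, its support contains a set $Z$ with $\|\Sigma Z-\Sigma\zeta\|\le m\Delta$ and $c(Z)\le c\zeta$. To see this, minimize the cost with the sum fixed, and round down the at most $m$ fractional components of an optimal vertex.

**(F3)** A strictly monotone chain of item lattices has length $O(\ell)$. Indeed, the rank changes at most $m$ times, and the determinant lies between 1 and $O(D)$.

**(F4)** If a basis of maximum volume is chosen from a finite set of vectors, then all vectors of the set have coordinates in $[-1,1]$ with respect to it.

**(F5)** If $T$ generates a finite abelian group $G$, then each element of $G$ is a sum of at most $j=\lceil2|G|/|T|\rceil$ elements of $T$. Indeed, add 0 to $T$ and let $H$ be the stabilizer of the sumset $jT$. Kneser's theorem [15] gives $|jT|\ge j|T+H|-(j-1)|H|$. This exceeds $|G|$ unless $T\subseteq H$.

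**Lemma 3.1** *There is a constant $C_0>7m$ with the following property. Let $\Lambda$ be an item lattice. If the sum of a family of items is congruent modulo $\Lambda$ to a vector of norm at most $7m\Delta$, then a subfamily of at most $(C_0-7m)\,d(\Lambda)$ items has a congruent sum.*

**Proof.** Take a minimal such subfamily. Append generators of $\Lambda$ and their negatives so that the sum has norm at most $7m\Delta$, and order by (F1). By minimality the partial sums ending at the original members are pairwise incongruent. They lie in a box of radius $8m\Delta$, which meets $O(d(\Lambda))$ cosets. Q.E.D.

### 3.2 A small set with many subset sums

Put $B=C_1D\ell^{2m}$, where $C_1$ is a sufficiently large constant. In particular the number of classes is at most $B$. A set $X$ consisting of $t$ items from each of $K$ classes is called *dense* if $K^2t\ge B$.

**Lemma 3.2** *Let $X$ be dense and $h=B/K$. There are a nonempty set $X'\subseteq X$ with $|X'|\le h$, generating a lattice $\Lambda$, and a point $v\in\Lambda$ such that every point of $\Lambda$ within distance $C_0\,d(\Lambda)\Delta$ of $v$ is a subset sum of $X'$.*

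**Proof.** In this proof the implicit constants do not depend on $C_1$. Let $H=\sum_{j\le(4\Delta+1)^m}1/j=O(\ell)$.

*Step 1: discarding classes.* Apply the following operations to the set $\mathcal X$ of classes as long as possible.

* If a subset containing at least a fraction $1-1/(2\ell)$ of $\mathcal X$ generates a smaller lattice, pass to this subset.
* If a proper affine subspace of $\operatorname{aff}\mathcal X$ of positive dimension contains at least a fraction $1/(4H)$ of $\mathcal X$, pass to the intersection.
* If $2\le|\mathcal X|\le3$, pass to a single class.

The first operation occurs $O(\ell)$ times by (F3), and the second at most $m-1$ times. Thus $K_1=\Omega(K/\ell^{m-1})$ classes remain, and $K_1^2t=\Omega(C_1D\ell^2)$. Let $\Lambda$ be their lattice, $U$ its linear span, $\nu=\dim U$, and $N=K_1t\ge2$.

*Step 2: frequent sums of two items.* For each vector count the unordered pairs of distinct remaining items having that sum. Let the counts be $f_1\ge f_2\ge\cdots$. An item lies in at most $t$ pairs with a given sum, so $f_1\le Nt/2$. The total is at least $N^2/4$, and the first $\lfloor K_1/4\rfloor$ counts contribute at most $N^2/8$. Hence

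$$f_k\ge\frac{N^2}{8Hk}\qquad\text{for some }k>K_1/4.$$

Let $T$ be the set of the $k$ most frequent sums. Each element of $T$ is the sum of a pair avoiding any given set of fewer than

$$f_k/t=\Omega(C_1D\ell/k)\tag{5}$$

items.

The set $T$ spans $U$. Indeed, some item forms a sum in $T$ with items of at least $K_1/(4H)$ classes. If $\operatorname{aff}\mathcal X$ has dimension at least 2, then these classes span it affinely by Step 1. If it is a line, then $K_1\ge4$ and $k\ge2$. If it is a point, the statement is clear.

*Step 3: estimates.* Choose a basis $v_1,\dots,v_\nu\in T$ of maximum volume $V=O(\Delta^\nu)$. Let $\Lambda_0\subseteq\Lambda_T$ be the lattices generated by this basis and by $T$. By (F4) each coset of $\Lambda_0$ contains at most $3^\nu$ elements of $T$. Therefore

$$[\Lambda:\Lambda_T]=O(V/k),\qquad\det\Lambda\le\det\Lambda_T=O(V/k).$$

Every point of $U$ is within distance $m\Delta$ of $\Lambda$. Comparing volumes, $\Lambda$ has $\Omega(\Delta^\nu/\det\Lambda)$ points of norm $O(\Delta)$. So does each coset counted by $d(\Lambda)$, whence $d(\Lambda)=O(\Delta^{m-\nu}V/k)$. By Cramer's rule,

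$$\text{vectors of }U\text{ of norm }O(\Delta^{m-\nu+1}V/k)\text{ have coordinates }O(D/k)\text{ in the basis }v_j.\tag{6}$$

*Step 4: the construction.* The group $G=\Lambda_T/\Lambda_0$ has order $O(D)$. It has $O(\ell)$ elements whose subset sums cover it, because adding a suitable element reduces the uncovered fraction to at most its square. By (F5) each of them is a sum of $O(D/k)$ elements of $T$. Thus a sequence of $O(D\ell/k)$ elements of $T$ has subset sums covering $G$.

Let $J$ be a sufficiently large integer of order $D\ell/k$. Append $2J$ copies of each $v_j$ to the sequence. By (5) all its terms can be represented by disjoint pairs of items. Put these items into $X'$.

Next add unused items one at a time, each enlarging the set of subset sums of these further items in $\Lambda/\Lambda_T$, until this group is covered. At most $[\Lambda:\Lambda_T]$ items are added. Altogether $O(D\ell/K_1)$ items are used, and they exhaust at most $K_1/(2\ell)$ classes. So the unused items always generate $\Lambda$, and a suitable next item exists.

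Let $u\in\Lambda$ have norm at most $C_0\,d(\Lambda)\Delta$. Subtract a subset sum of the further items to reach $\Lambda_T$, and then a subset sum of the first sequence to reach $\Lambda_0$. By (6) and (F4) the result has integer coordinates in $[-J,J]$. Hence $v+u$ is a subset sum of $X'$ for $v=J\sum_jv_j$. Finally $X'$ generates $\Lambda$, and $|X'|=O(D\ell^m/K)\le h$. Q.E.D.

In what follows coordinates in $U$ refer to a maximum volume basis chosen from the vectors of $X'$, and $d=d(\Lambda)$. A vector of $U$ of norm at most $d\Delta$ is a convex combination of points of $\Lambda$ of norm at most $(m+1)d\Delta$. Each of these is a difference of two subset sums of $X'$. Hence by (F4)

$$\text{vectors of }U\text{ of norm at most }d\Delta\text{ have coordinates in }[-h,h],\quad\text{and so }d\le mh.\tag{7}$$

### 3.3 From a congruence to a solution

**Lemma 3.3** *Keep the above notation, and let $M\ge C_2h$, where $C_2=m(C_0+2)$. Suppose that for each class $g$ occurring in $X'$ there are fractional sets $\zeta_g^+$ and $\zeta_g^-$ with*

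$$\Sigma\zeta_g^\pm=\pm Mg+e'+e'',\qquad e'\in U,\quad\|e'\|\le C_0d\Delta,\quad\|e''\|\le(3m+1)\Delta,$$

*where $e'$ and $e''$ may depend on $g$ and on the sign. Let $c\ge0$ be costs, and let $\Sigma R\equiv r\pmod\Lambda$. Then $R\cup X'\cup Z$ contains a solution, where $Z$ lies in the union of the supports of the $\zeta_g^\pm$ and $c(Z)\le\max c\zeta_g^\pm$.*

**Proof.** Delete the items of $X'$ from $R$ and from the fractional sets. As $X'\subseteq\Lambda$, the congruence remains valid. By (7), for each basis vector $g$ the vector $\Sigma\zeta_g^\pm-e''$ now differs from $\pm Mg$ by at most $(C_0+1)h$ in each coordinate. The convex hull of these vectors therefore contains all points with coordinates in $[-h,h]$, and in particular $-v$.

Apply (F2) to the corresponding convex combination of the fractional sets. It gives a set $Z$ of the required cost with $\|\Sigma Z+v\|\le(4m+1)\Delta$.

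Consider the vectors $g_i$ for $i\in R\setminus Z$ and $-g_i$ for $i\in Z\setminus R$. Their sum is congruent to $r-\Sigma Z-v$, which has norm at most $7m\Delta$. By Lemma 3.1, making at most $(C_0-7m)d$ of these additions and deletions turns $Z$ into a set $Z'\subseteq Z\cup R$ with $\Sigma Z'\equiv r$. The point $r-\Sigma Z'\in\Lambda$ is within distance $C_0d\Delta$ of $v$. So a subset of $X'$ completes $Z'$ to a solution. Q.E.D.

## 4 The Structure of Optimal Solutions

### 4.1 Reduced costs

Let the polytope (2) be nonempty, and fix an objective function $ax$ to be maximized. Let $\bar x$ be an optimal vertex, $\bar s=b-A\bar x$, and $\pi\ge0$ an optimal vector of dual multipliers. Row $k$ is called *tight* if $\bar s_k=0$.

If $\bar x_i=1$, put $z_i=1-x_i$ and $g_i=-A_i$, where $A_i$ is the $i$-th column. Otherwise put $z_i=x_i$ and $g_i=A_i$. With $s=b-Ax$ we have

$$\sum_ig_iz_i+(s-\lfloor\bar s\rfloor)=r:=b-A\lfloor\bar x\rfloor-\lfloor\bar s\rfloor,\qquad ax=\text{const}-\sum_i|a_i-\pi A_i|\,z_i-\pi s.\tag{8}$$

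At most $m$ components of $\bar x$ are fractional, so $\|r\|\le(m+1)\Delta$.

From now on $z$ also includes the slack variables of the tight rows, and $I$ is its index set. Let $\mathcal Y\subseteq\mathbb Z_+^I$ be the set of vectors $z$ belonging to integer points of $P$. By (8) the problem is to minimize a nonnegative linear function over $\mathcal Y$.

Each binary variable is regarded as an item. For each row $k$ there are further items, called *units*: an unlimited number with the unit vector $\mathbf e_k$, and $\lfloor\bar s_k\rfloor$ with the vector $-\mathbf e_k$. By (8) every solution defines a point of $\mathcal Y$, and every point of $\mathcal Y$ is obtained in this way. Given costs on $I$, a unit of a tight row has the cost of its slack variable, and the other units have cost 0.

The binary variables of a class form a *block*, and each slack variable in $I$ is a block by itself. The set $\mathcal Y$ is invariant under permutations within blocks.

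### 4.2 Few classes are used many times

**Lemma 4.1** *There is a constant $C_3$ with the following property. Let all items have positive costs $c$, and let $L\ge1$. There is a set $S$ of at most $C_3B/L$ classes such that, whenever $0<\theta\le1$ and $\theta c\le u\le c$, every solution of minimum $u$-cost has at most $L/\theta$ items outside $S$.*

**Proof.** If $L\le C_3$, take all classes. Otherwise put $K=\lceil C_3B/L\rceil$ and $h=B/K\le L/C_3$. Suppose that every set $S$ of fewer than $K$ classes has a *counterexample*, i.e. a solution $Y$, optimal for some $u$ and $\theta$ as above, with $N>L/\theta$ items outside $S$.

Among these $N$ items discard the $\lceil N/2\rceil$ most expensive ones with respect to $c$. From the rest remove successively $q=\lfloor N/(8m)\rfloor$ bases, each of maximum volume among the items still present. At least $N/4$ items remain. They are called *good*.

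Put $t_0=\lceil B/K^2\rceil$. Either some class has $t_0$ good items, or the good items contain a dense set with more than $K$ classes. Indeed, otherwise for each $t<t_0$ fewer than $\sqrt{B/t}$ classes have at least $t$ good items. The number of good items is then at most $2\sqrt{B(t_0-1)}\le2h<N/4$.

Start with $S=\emptyset$. In the first case add the class to $S$ and take a new counterexample. In the second case stop. After at most $K$ steps a dense set $X$ with at least $K$ classes is obtained. The items of each of its classes are good items of one of the counterexamples $Y_1,Y_2,\dots$, whose parameters are denoted by $N_j,q_j,u_j,\theta_j$. Apply Lemma 3.2 to $X$.

By Lemma 3.1 and (7), each $Y_j$ has a subset $R_j$ of $O(h)$ items with $\Sigma R_j\equiv r\pmod\Lambda$. The set $W_j=Y_j\setminus R_j$ satisfies $\Sigma W_j\in\Lambda$ and $\|\Sigma W_j\|\le C_0d\Delta$. Let

$$\alpha=\max_j\ c(W_j)/N_j>0.$$

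If $C_3$ is large, then $W_j$ contains at least $N_j/4$ of the discarded items. So every good item costs $O(\alpha)$, and $c(X')=O(h\alpha)$.

Let $g$ be the vector of a good item of $Y_j$. Some $q'\ge q_j/2$ of the removed bases lie in $W_j$. By (F4) we have $q'g=\sum_{i\in W_j}\tau_ig_i$ with $|\tau_i|\le1$. Put $M=C_2h$ and $\eta=2M/q'\le1$. The weights $\eta(1\pm\tau_i)/2$ on $W_j$ define fractional sets with sums $\pm Mg+\eta\,\Sigma W_j/2$. Their costs are at most $\eta\,c(W_j)=O(h\alpha)$.

Choose $j$ attaining $\alpha$, and apply Lemma 3.3 with $R=R_j$. It gives a solution whose $u_j$-cost is at most

$$u_j(R_j)+O(h\alpha)\ \le\ u_j(Y_j)-\theta_jN_j\alpha+O(h\alpha).$$

Here $\theta_jN_j>C_3h$, and the implicit constant does not depend on $C_3$. For large $C_3$ this contradicts the optimality of $Y_j$. Q.E.D.

Let $L^*$ be the least power of two which is at least $2C_3B$. The numbers $1,2,4,\dots,L^*$ are called *levels*. Their number is $\gamma=O(\ell)$.

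**Lemma 4.2** *Let $\mathcal Y\ne\emptyset$ and $c\in\mathbb R_+^I$. Levels can be assigned to the blocks so that $O(B/L)$ blocks have level $L$ and the following holds. Put $p_i=1/(\gamma L)$ for the variables of level $L$. If $\lambda>0$, $0<\theta\le1$ and $\theta\lambda c\le u\le\lambda c$, then $uy$ has a minimizer $y\in\mathcal Y$ with $py\le1/\theta$.*

**Proof.** Replace the zero item costs by $\delta>0$, and take the sets $S_L$ of Lemma 4.1. There are finitely many possibilities, so these sets are the same along a sequence $\delta\to0$. Note that $S_{L^*}=\emptyset$.

The level of a class, and of its at most two blocks, is the least $L$ such that the class lies in no $S_{L'}$ with $L'\ge L$. Classes of level $L>1$ lie in $S_{L/2}$, which gives the bound on their number.

Replace the corresponding zeros of $u$ by $\lambda\delta$. For small $\delta$ a minimizer of the modified function also minimizes $u$. For each $L$ it has at most $L/\theta$ items of level $L$. Q.E.D.

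## 5 An Upper Bound of the Chvátal Rank

The iterations are compared with a simpler process. Let $Q_0=\mathbb R_+^I$. Let $Q_{j+1}$ consist of the points $z\ge0$ satisfying every inequality $uz\ge\beta$ such that

* $u\in\mathbb Z_+^I$ and $\beta\in\mathbb Z$,
* $uz\ge\beta$ holds on $\mathcal Y$, and
* $uz\ge\beta-1$ holds on $Q_j$.

Passing from $Q_j$ to $Q_{j+1}$ is called a *push*. The sets $Q_j$ decrease. They are invariant under permutations within blocks, and closed under increasing components. First we show that a push costs $O(1)$ iterations, apart from a single initial delay. Then the number of pushes is bounded.

### 5.1 A tree of faces

A *node* is given by a set $Y$ of binary variables fixed at 1 and by a set of *closed* classes, whose other binary variables are fixed at 0. It defines a face $F$ of $P$, possibly empty. The remaining classes of binary variables are *open*. At the root nothing is fixed.

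*Branching* on an open class creates one child for each unfixed variable of the class, in which that variable is added to $Y$. It also creates one child in which the class is closed.

Let $s(F)$ be the set of slack vectors of the points of $F$. Let $s^Y$ be the slack vector obtained when all unfixed binary variables are 0, and let $\Gamma$ be $s^Y$ plus the lattice generated by the open classes. For $s\in\mathbb Z_+^m$ let $V(s)$ consist of all units of the non-tight rows and of $s_k$ units of each tight row $k$.

**Lemma 5.1** *There is a branching tree of depth $O(B\ell^{m+2})$ such that at each leaf, for every $s\in s(F)\cap\Gamma$, the set $Y\cup V(s)$ contains a solution.*

**Proof.** Let $E=\Delta^{O(1)}$ be a power of two, specified below. The *type* of $s$ records for each tight row the largest number $\tau_k\in\{0,1,2,4,\dots,E\}$ not exceeding $s_k$. There are $O(\ell^m)$ types, and they are treated one after the other.

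Fix a type and put $V^-=V(\tau)$. Define $V^+$ in the same way, but with $2\tau_k$ units if $\tau_k<E$ and with all units if $\tau_k=E$. Then $V^-\subseteq V(s)\subseteq V^+$ for every $s$ of this type.

Along each path an item lattice $\Lambda$ is maintained, initially $\{0\}$, with the following property.

**(A)** If a family of items contains $Y\cup V^-$ and has a subset with sum congruent to $r$ modulo $\Lambda$, then it contains a solution. The family may include arbitrary artificial items.

An open class outside $\Lambda$ is *eligible* if some subset of $Y\cup V^+$ contains all items of $Y$ in that class and has a sum congruent modulo $\Lambda$ to a vector of norm at most $(3m+1)\Delta$. In a *phase* we branch on eligible classes until one of the following cases occurs.

*Case I. There are $K$ classes on each of which we have branched more than $t$ times in this phase, where $Kt\ge2C_2B$.*

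Until this happens, the $K$-th most frequent class is used at most $1+2C_2B/K$ times. So every phase has length $O(B\ell)$.

Let $X$ consist of $t$ items of $Y$ from each of the $K$ classes. It is dense. Let $\Lambda_1$ be the lattice given by Lemma 3.2. We check the condition of Lemma 3.3 with $M=t/2$. Weight $1/2$ on $t$ items of a class $g$ gives $\zeta_g^+$.

For $\zeta_g^-$ take the subset that made $g$ eligible at its last branching, and remove $t$ items of the class $g$. Add artificial items from $\Lambda$ so that the sum is within $(3m+1)\Delta$ of $-tg$. Delete subfamilies with sum 0. By (F1) only $O((t\Delta)^m)$ items remain, and $E$ is chosen to exceed this bound for all $t=O(B\ell)$. Give these items weight $1/2$. The total weight on the units of a tight row $k$ is at most $\tau_k$, so it can be moved to units in $V^-$.

Now suppose that a family containing $Y\cup V^-$ has a subset sum congruent to $r$ modulo $\Lambda+\Lambda_1$. Adding artificial items from $\Lambda$ gives a congruence modulo $\Lambda_1$. Lemma 3.3 gives a solution in the enlarged family. Property (A) then gives a solution in the original one.

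Thus (A) holds for the strictly larger lattice $\Lambda+\Lambda_1$, and a new phase starts with it. By (F3) there are $O(\ell)$ phases for each type.

*Case II. No class is eligible.*

Then the treatment of the type ends. We claim that if $s(F)$ contains an integer vector $s$ of this type, then all open classes lie in $\Lambda$.

By (8), the sum of $Y$, of a suitable subset of $V(s)$, and of a nonnegative combination $\sum\xi_gg$ of open classes is $r$. By Carathéodory's theorem we may assume that at most $m$ coefficients $\xi_g$ are nonzero. Replace the combination by $\lfloor\xi_g\rfloor$ extra copies of each $g$. The resulting family has a sum of norm at most $(2m+1)\Delta$. Order it by (F1), with the items of $Y$ before the extra copies in each class.

Take the longest initial segment containing no extra copy of a class outside $\Lambda$. If it is followed by such a copy, then the class of that copy is eligible. If it is the whole family, then every open class outside $\Lambda$ is eligible. This proves the claim.

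Finally consider a leaf below this node, and a vector $s\in s(F)\cap\Gamma$ of this type at the leaf. By the claim $s\equiv s^Y\pmod\Lambda$. By (8) the set $Y\cup V(s)$ has a subset sum congruent to $r$. So it contains a solution by (A). Q.E.D.

### 5.2 Pushes and iterations

By [8], a rational polytope of dimension at most $m$ without lattice points becomes empty after a number of iterations bounded in terms of $m$ only. Let $\varphi-1\ge1$ be such a bound.

**Lemma 5.2** *There is a number $t^*=O(B\ell^{m+2})$ such that for every $j$ all points of $P^{(\varphi j+t^*)}$ have $z\in Q_j$.*

**Proof.** We show that $F^{(\varphi j+2k)}$ is mapped into $Q_j$ if the subtree below the node $F$ has depth $k$.

First let $F$ be a leaf. Apply the Chvátal procedure to $\Pi=s(F)$ with respect to the affine lattice $\Gamma$. Integer values of the unfixed variables give slack vectors in $\Gamma$. Hence cuts of $\Pi$ pull back to cuts of $F$, and $s(F^{(t)})\subseteq\Pi^{(t)}$.

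Let $\iota(s)$ be the incidence vector of $Y$ together with the tight components of $s$. On $F$ we have $z\ge\iota(s)$. So it suffices to prove $\iota(\Pi^{(\varphi j)})\subseteq Q_j$, which is done by induction on $j$.

Let $uz\ge\beta$ be an inequality defining $Q_{j+1}$. By Lemma 5.1 and $u\ge0$, we have $u\,\iota(s)\ge\beta$ on $\Pi\cap\Gamma$. By induction $u\,\iota(s)\ge\beta-1$ on $\Pi^{(\varphi j)}$. The face on which equality holds has no point of $\Gamma$, so by (1) it disappears in $\varphi-1$ iterations. One more iteration gives $u\,\iota(s)\ge\beta$.

Now let $F$ be an inner node. We use induction on $k$ and $j$, the case $j=0$ being trivial. Let $uz\ge\beta$ define $Q_j$, and put $t=\varphi j+2k-2$. As $t\ge\varphi(j-1)+2k$, we have $uz\ge\beta-1$ on $F^{(t)}$. By (1) and induction, $uz\ge\beta$ on the intersection of $F^{(t)}$ with each child.

For each unfixed variable $z_i$ of the branching class it follows that $uz-z_i>\beta-2$ on $F^{(t)}$. Hence $uz\ge\beta-1+z_i$ on $F^{(t+1)}$. A point of $F^{(t+1)}$ with $uz=\beta-1$ would therefore lie in the child where the class is closed, which is impossible. Thus $uz\ge\beta$ on $F^{(t+2)}$. Q.E.D.

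### 5.3 Rounding a facet

Assume that $\mathcal Y\ne\emptyset$. Fix a facet $cz\ge c_0$ of $\operatorname{conv}\mathcal Y+\mathbb R_+^I$ with $c_0>0$, where $c\ge0$ is a primitive integer vector. Take the levels and the vector $p$ of Lemma 4.2.

Order each block by nondecreasing $c$. A vector is *sorted* if it is nonincreasing in each block. If $u$ is nondecreasing in each block, then sorting $z$ does not increase $uz$, and it does not change $pz$.

**Lemma 5.3** *In a block of level $L$ the vector $c$ is constant from position $2\gamma L$ on. Furthermore $\log\|c\|=O(B\ell^3)$.*

**Proof.** Let $c_i>0$. Some point $y\in\mathcal Y$ on the facet has $y_i>0$, as otherwise the facet would be $z_i\ge0$. Apply Lemma 4.2 to $c$ with $c_i$ slightly decreased. This gives such a point with $py\le2$. It uses every cheaper variable of the block, so there are fewer than $2\gamma L$ of these. The first statement follows, and $c$ has $N=O(B\ell^2)$ distinct positive values.

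Let $y\in\mathcal Y$ lie on the facet. In a solution representing $y$, no subfamily with sum 0 contains an item of positive cost. By (F1) the components of $y$ on the support of $c$ add up to $O(D)$.

Up to a scalar, the $N$ values are determined by the equations $c(y-y')=0$ for points $y,y'$ of the facet. The absolute values of the coefficients in each equation add up to $O(D)$. By Cramer's rule $\|c\|\le O(D)^N$. Q.E.D.

Let $\mu$ be a level. For a block of level $L$ put $\varepsilon=\mu/L$. If $\varepsilon<1/2$, define the *sample positions* of the block by

$$t_1=1,\qquad t_{k+1}=t_k+1+\lfloor\varepsilon t_k\rfloor.$$

The last value of $c$ in the block is repeated if necessary to reach a sample position. By Lemma 5.3 the block has $O(\ell/\varepsilon)$ distinct sample values. Hence the total number of sample values is

$$O(B\ell^2/\mu).\tag{9}$$

A number $\lambda>0$ is *$\mu$-good* if for every sample value $c_t$ either $\lambda c_t\le\varepsilon$, or $\lambda c_t\ge10$ and $\lambda c_t$ is within $\varepsilon$ of an integer. An index $i$ is *small* if $\lambda c_i<10$, and *large* otherwise.

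**Lemma 5.4** *If $\lambda$ is $\mu$-good, then there is an integer vector $w$, nondecreasing in each block, such that $w_i=0$ for small $i$ and $w_i\in\{\lfloor\lambda c_i\rfloor,\lceil\lambda c_i\rceil\}$ for large $i$. Moreover, for each initial segment $J$ of a block,*

$$\sum_{i\in J\text{ small}}\lambda c_i\le20\gamma\mu\,p(J),\qquad\Big|\sum_{i\in J\text{ large}}(w_i-\lambda c_i)\Big|\le3\gamma\mu\,p(J).\tag{10}$$

**Proof.** Let $t=|J|$, so that $\gamma\mu\,p(J)=\varepsilon t$. If $\varepsilon\ge1/2$, round all large entries down.

Assume that $\varepsilon<1/2$. Up to the last small sample in $J$ the entries $\lambda c_i$ are at most $\varepsilon$. At most $\varepsilon t$ small entries follow it. This gives the first inequality.

Round the large samples to the nearest integer. If another large entry now lies on the wrong side of a rounded sample, move it to the value of that sample. Each entry changes by at most $\varepsilon$, and the order is preserved.

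Then treat the gaps between the samples from left to right. In each gap round an initial part of the large entries down and the rest up, so that the cumulative error of this second rounding lies in $(-1,0]$ at the end of the gap. This is possible because moving the dividing point by one position changes the error by at most 1.

The cumulative error of the second rounding at position $t$ is at most $1+\varepsilon t$ in absolute value. It is 0 if $\varepsilon t<1$, since then all positions up to $t$ are samples. So it is at most $2\varepsilon t$ in both cases. Q.E.D.

A 0-1 vector $f$ is a *control* of $w$ if in each block it indicates a possibly empty initial segment of the large indices. Then $w-2f$ is nonnegative and nondecreasing in each block. Put

$$[f]=\max\{fy:\ y\in\mathcal Y\text{ sorted},\ py\le3\}.$$

This is an integer, and $[f]\le3\gamma L^*$.

**Lemma 5.5** *There is a constant $C_4$ such that, with $\beta=\lfloor\lambda c_0-C_4\ell^2\mu\rfloor$, the inequalities*

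$$(w-2f)\,z\ge\beta-2[f]\qquad(f\text{ a control of }w)\tag{11}$$

*hold on $\mathcal Y$.*

**Proof.** For $0\le\theta\le1/2$ let $u_\theta$ equal $w-2f$ on the large indices and $\theta\lambda c$ on the small ones. It is nondecreasing in each block, and $\theta\lambda c\le u_\theta\le1.1\lambda c$. Let $\Phi(\theta)$ be its minimum over $\mathcal Y$. For $\theta>0$, Lemma 4.2 gives a sorted minimizer $y_\theta$ with $py_\theta\le1.1/\theta$.

In each block a sorted nonnegative vector is a nonnegative combination of indicators of initial segments. Hence (10) gives

$$\Phi(1/2)\ge(w-2f)\,y_{1/2}\ge\lambda c_0-O(\gamma\mu)-2[f],$$

$$\Phi(2\theta)-\Phi(\theta)\le\theta\cdot20\gamma\mu\;py_\theta=O(\gamma\mu)\qquad(0<\theta\le1/4).$$

After $O(\ell)$ halvings $\theta\le1/D$. By (F1) the function $u_0$ has a minimizer with $O(D)$ items, so then $\Phi(\theta)-\Phi(0)=O(1)$. Adding up gives the statement. Q.E.D.

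### 5.4 The inductive procedure

The controls limit the effect of the rounding errors on fractional points. This is what makes the inductive step short.

**Lemma 5.6** *Let $\lambda$ be $\mu$-good, let $\lambda'$ be $\mu'$-good, and assume that $\rho=\lambda'/\lambda\in[8,12.5]$. If $Q_j$ satisfies the system (11) of $\lambda$, then after $O(\ell^2(\mu+\mu'))$ further pushes the system (11) of $\lambda'$ is satisfied.*

**Proof.** The data belonging to $\lambda'$ are marked by primes. "Large" refers to $\lambda$; such indices are large for $\lambda'$ as well. By symmetry it is enough to consider sorted points $z\in Q_j$. Put $G=wz-\beta$. By (11),

$$G\ge0,\qquad fz\le G/2+[f]\quad\text{for each control }f\text{ of }w.\tag{12}$$

Let $e$ equal $\rho w-w'$ on the large indices and 0 elsewhere. Its entries are at most $\rho+1$. Put $\kappa=50\gamma(\mu+\mu')$. Consider a block of level $L$ with $t_0$ small indices. By (10), for $t\ge t_0$ the sum of the first $t$ entries of $e$ is at most

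$$\min\left\{(\rho+1)(t-t_0),\ \frac{\kappa t}{\gamma L}\right\}.$$

This is a concave nondecreasing function of $t\ge t_0$ which vanishes at $t_0$. Let $\psi$ be the vector of its increments, extended by 0 on the small indices. Then $0\le\psi\le\rho+1$ and $ez\le\psi z$. Also $\psi y\le\kappa\,py$ for each sorted $y\ge0$.

For $\theta>0$ the indicator $f_\theta$ of $\{i:\psi_i>\theta\}$ is a control of $w$, and $[f_\theta]\le\min\{3\kappa/\theta,\,3\gamma L^*\}$. By (12),

$$ez\le\int_0^{\rho+1}f_\theta z\,d\theta\le\frac{\rho+1}2\,G+O(\kappa\ell).$$

Let $f'$ be a control of $w'$. Its restriction $f$ to the large indices is a control of $w$, and $[f]\le[f']$. Omitting the nonnegative terms of the small indices, we obtain

$$\begin{aligned}(w'-2f')z&\ge\rho\,wz-ez-2fz\\&\ge\rho\beta+\Big(\rho-\frac{\rho+1}2-1\Big)G-O(\kappa\ell)-2[f']\\&\ge\beta'-2[f']-O(\ell^2(\mu+\mu')).\end{aligned}$$

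By Lemma 5.5 each push raises this lower bound by one until $\beta'-2[f']$ is reached. Q.E.D.

It remains to choose the multipliers and to start the procedure.

**Lemma 5.7** *The facet $cz\ge c_0$ holds after $O(B\ell^6)$ pushes.*

**Proof.** For integers $i$ consider the *windows* $[\frac89\,10^i,\frac{10}9\,10^i]$. Fix a level $\mu$, and let $N$ be the number of its sample values.

Among any $1+N\log_2L^*$ windows there is one containing a number $\lambda$ such that each sample value multiplied by $\lambda$ is within $1/L^*$ of an integer. Indeed, the corresponding powers $10^i$ have more than $(L^*)^N$ subset sums. Multiply each subset sum by the vector of sample values, and reduce modulo 1. Two of the results lie in the same box of side $1/L^*$. The absolute difference of the two subset sums lies in the window of the largest power in which they differ.

Such a $\lambda$ is $\mu$-good unless $\lambda c_t\in[1/2,10)$ for some sample value. This can happen in only $O(1)$ windows for each sample value. By (9), all but $O(B\ell^3/\mu)$ windows contain a $\mu$-good number. For $\mu=L^*$ there are no samples, so every number is good.

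Let $i$ run from $-\lceil\log_{10}\|c\|\rceil$ to 1. Let $\mu_i$ be the least level for which window $i$ contains a good number $\lambda_i$. In the last window take $\lambda_1=10$, which is 1-good. By Lemma 5.3,

$$\sum_i\mu_i\le O(B\ell^3)+\sum_{\text{levels }\mu}2\mu\cdot O(B\ell^3/\mu)=O(B\ell^4).$$

In the first window all indices are small. So $w=0$, and (11) holds trivially by Lemma 5.5. Consecutive multipliers have ratio in $[8,12.5]$. By Lemma 5.6 the system of the last window holds after $O(B\ell^6)$ pushes. There $w=10c$, so $10cz\ge10c_0-O(\ell^2)$. Another $O(\ell^2)$ pushes give the facet. Q.E.D.

These results yield the upper bound in (3).

**Theorem 5.1** *Let $m$ be fixed and $\Delta\ge2$. Every polytope of the form (2) has Chvátal rank $O(\Delta^m\log^{3m+5}\Delta)$, independently of $n$ and $b$. The same bound holds if some of the $m$ inequalities are replaced by equations.*

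**Proof.** Assume that $P\ne\emptyset$, and fix an objective function as in section 4.1. If $\mathcal Y=\emptyset$, then the inequality $0\ge1$ shows that $Q_1=\emptyset$. Otherwise Lemma 5.7 gives $Q_j\subseteq\operatorname{conv}\mathcal Y+\mathbb R_+^I$ for some $j=O(B\ell^6)$, since facets with $c_0\le0$ hold on $Q_0$.

By Lemma 5.2 and (8), after

$$O(B\ell^6+B\ell^{m+2})=O(D\ell^{3m+5})$$

iterations either the polytope is empty, or the maximum of the objective function over it equals the integer maximum. The bound does not depend on the objective function, so the integer hull has been reached.

Replacing inequalities by equations gives a face of $P$. By (1) its rank is at most the rank of $P$. Q.E.D.

For a single constraint, Theorems 2.1 and 5.1 give the following answer to the question of [16] in terms of the weights.

**Theorem 5.2** *The largest Chvátal rank of a binary knapsack problem with positive integer weights at most $\Delta$ is at least $\lfloor\Delta/2\rfloor/4$ and at most $O(\Delta\log^8\Delta)$.*

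## References

[1] Bringmann, K., Knapsack with small items in near-quadratic time, arXiv:2308.03075, 2023.

[2] Bringmann, K., Wellnitz, P., On near-linear-time algorithms for dense subset sum, Proc. SODA, 2021.

[3] Chen, L., Hu, T., Mao, Y., Zhang, G., Dense subset sum in multi-dimension, arXiv:2607.10343, 2026.

[4] Chen, L., Lian, J., Mao, Y., Zhang, G., Faster algorithms for bounded knapsack and bounded subset sum via fine-grained proximity results, Proc. SODA, 2024.

[5] Chen, L., Mao, Y., Zhang, G., Bounded integer programming in almost $N^{2d}$ time, arXiv:2610.25955, 2026.

[6] Chvátal, V., Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Mathematics, 4(1973), 305-337.

[7] Conlon, D., Fox, J., Pham, H. T., Homogeneous structures in subset sums and non-averaging sets, arXiv:2311.01416, 2023.

[8] Cook, W., Coullard, C. R., Turán, Gy., On the complexity of cutting-plane proofs, Discrete Applied Mathematics, 18(1987), 25-38.

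[9] Cook, W., Gerards, A. M. H., Schrijver, A., Tardos, É., Sensitivity theorems in integer linear programming, Mathematical Programming, 34(1986), 251-264.

[10] Del Pia, A., A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210, 2026.

[11] Eisenbrand, F., Rothvoss, T., A parameterized linear formulation of the integer hull, arXiv:2501.02347, 2025.

[12] Eisenbrand, F., Schulz, A. S., Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica, 23(2003), 245-261.

[13] Eisenbrand, F., Weismantel, R., Proximity results and faster algorithms for integer programming using the Steinitz lemma, ACM Transactions on Algorithms, 16(2020), Article 5.

[14] Grinberg, V. S., Sevastyanov, S. V., Value of the Steinitz constant, Functional Analysis and Its Applications, 14(1980), 125-126.

[15] Kneser, M., Abschätzung der asymptotischen Dichte von Summenmengen, Mathematische Zeitschrift, 58(1953), 459-484.

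[16] Kovács, G., Vizvári, B., On the Chvatál-complexity of knapsack problems, RUTCOR Research Report RRR 15-08, 2008.

[17] Rothvoß, T., Sanità, L., 0/1 polytopes with quadratic Chvátal rank, Operations Research, 65(2017), 212-220.

[18] Schrijver, A., Theory of Linear and Integer Programming, Wiley, Chichester, 1986.
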